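# Approximate market completeness under endogenous pricing: one, two or $d$ securities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many securities a large investor needs in order to hedge every claim approximately, when prices are the indifference quotes of a market maker with a $g$-expectation and information is generated by $d\ge2$ Brownian motions. The driver is a deterministic, time-independent convex function $G$ of at most quadratic growth, plus a linear term with a bounded random coefficient. The market maker's endowment is bounded. We prove that the least number of suitably designed securities whose trading gains, together with cash, are dense in $L^2$ is one if $G$ is not Lipschitz, two if $G$ is Lipschitz but not linear, and $d$ if $G$ is linear. In the first case a Baire-generic payoff with values in $[0,1]$ will do, and each bounded claim is approximated by one purchase followed by one sale. For an exponential market maker with a constant linear term and no endowment, we give a smooth payoff whose attainable exposures form a dense curve in $\mathbb R^d$. No position limits are imposed.

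## 1. Introduction

This paper determines how many securities are needed to complete a Brownian market approximately when prices are endogenous. We work in the model of Fukasawa and Stadje [11] and Nguyen and Stadje [17]. A Large Trader deals in $n$ securities with a Market Maker, who quotes indifference prices for a $g$-expectation. Through a backward stochastic differential equation (BSDE), each holding $y\in\mathbb R^n$ determines an exposure $\mathcal Z^y_t\in\mathbb R^d$ to the $d$ Brownian motions. What the trader can achieve is governed by the image $\mathrm{Im}_t(Z)=\{\mathcal Z_t^y:y\in\mathbb R^n\}$. In [17] the investment problem is solved over the closure of this set, which is required to be convex.

Without price impact the image is an affine space of dimension at most $n$, so completeness takes $d$ securities. With price impact the image is curved, and counting parameters says little about its closure.

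We consider drivers $g(t,z)=G(z)-\eta_t\cdot z$, with $G$ deterministic, convex and of at most quadratic growth, and $\eta$ bounded. For $d\ge2$ and a bounded endowment of the Market Maker, our results are the following.

a) If $G$ is not Lipschitz, one generic bounded security makes the market approximately complete, and two trades per bounded claim suffice.

b) If $G$ is Lipschitz and not linear, two suitably chosen bounded securities make the market approximately complete, however large $d$ is and however weak the nonlinearity.

c) If $G$ is Lipschitz, no single square-integrable security does so.

d) In the markets of a) and b), the Large Trader's maximal expected utility is the same as if every bounded claim could be bought at its indifference price.

The classical link between the number of long-lived securities and the martingale multiplicity of the filtration is due to Duffie and Huang [7]. Static approximate spanning with a single underlying, as in Nachman [16], uses infinitely many options. Bank and Baum [2] study approximate attainability for a large trader whose price impact is exogenous.

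Continuous-time trading at market indifference prices was developed by Bank and Kramkov [3]. The works closest to ours are [10, 11, 1, 17]. Fukasawa [10] formulates completeness for an exponential Market Maker as surjectivity of $y\mapsto\mathcal Z^y_t$, which in his Gaussian example means full rank. Fukasawa and Stadje [11] verify surjectivity in Markov models with $n=d=1$. Anthropelos, Robertson and Spiliopoulos [1] give examples with $n=d$ in which the image is not closed or not convex, and they point out the lack of general results on it. German [12] proves replication with $n=d$ in a related equilibrium model. We know of no earlier completeness result for these models, exact or approximate, with $n<d$.

Both existence proofs use Baire's theorem in the way familiar from universal families [13]. For a), orders of different sizes make the Market Maker focus on different rare events, and on these the payoff can be chosen freely. A Lipschitz driver does not permit this. For b) we instead prescribe the price of the portfolios $(1,u)$ as a convex function of $u$, and remove its curvature before maturity by a random search resembling Horstein's bisection scheme [14]. Result c) rests on an almost everywhere limit theorem for $\mathcal Z^y/|y|$, which we prove by combining monotonicity with dyadic chaining.

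Section 2 describes the model and Section 3 states the classification. Sections 4 and 5 treat non-Lipschitz and Lipschitz drivers. Section 6 concludes, and the proofs are in the appendix.

## 2. The model setting

### 2.1. The evaluation of the Market Maker

Let $W$ be a Brownian motion of dimension $d\ge2$ on $[0,T]$, with augmented filtration $(\mathcal F_t)$. We write $L^p=L^p(\mathcal F_T)$ and $\mathbf E_t=\mathbf E[\,\cdot\,|\mathcal F_t]$. The space $\mathbb H^p$ consists of the predictable processes $V$ with $(\int_0^T|V_t|^2dt)^{1/2}\in L^p$. For processes, "a.e." refers to $d\mathbf P\times dt$. The following holds throughout.

**Assumption (G).** The driver is $g(t,z)=G(z)-\eta_t\cdot z$, where $\eta$ is bounded and predictable, and $G:\mathbb R^d\to\mathbb R$ is convex with $G(0)=0$ and $|G(z)|\le K(1+|z|^2)$. The endowment $H_{\rm M}$ of the Market Maker is bounded.

As in [17], the payoffs $S=(S^1,\dots,S^n)$ are bounded, or merely square integrable when $G$ is Lipschitz. For $\xi$ in the same class, let $(\rho(\xi),V(\xi))$ solve
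$$\rho_t(\xi)=\xi+\int_t^Tg(s,V_s(\xi))\,ds-\int_t^TV_s(\xi)\cdot dW_s. \tag{2.1}$$
The Market Maker's utility in [17] is $\Pi_t(\xi)=-\rho_t(-\xi)$. The exposure of a holding $y$, and the indifference price of a claim $H$, are
$$\mathcal Z^y=V(y\cdot S-H_{\rm M}),\qquad p(H)=\rho_0(H-H_{\rm M})-\rho_0(-H_{\rm M}).$$

### 2.2. Trading gains

A strategy is *simple* if $\theta=\sum_{j<J}\theta_j\mathbf 1_{(\tau_j,\tau_{j+1}]}$, where $0=\tau_0\le\dots\le\tau_J=T$ are stopping times and each $\theta_j$ is $\mathcal F_{\tau_j}$-measurable with finitely many values in $\mathbb R^n$. Changing the holding from $y$ to $y'$ at time $t$ costs $\rho_t(y'\cdot S-H_{\rm M})-\rho_t(y\cdot S-H_{\rm M})$. As in [11, 17], telescoping gives the terminal gain
$$\mathcal I(\theta)=H_{\rm M}+\rho_0(-H_{\rm M})-\int_0^Tg(t,\mathcal Z_t^\theta)\,dt+\int_0^T\mathcal Z_t^\theta\cdot dW_t, \tag{2.2}$$
where $\mathcal Z^\theta_t=\sum_y\mathbf 1_{\{\theta_t=y\}}\mathcal Z^y_t$.

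The same formula defines the gain on the class $\Theta_{\mathbb Q}$ of predictable $\mathbb Q^n$-valued strategies with $\mathcal Z^\theta\in\mathbb H^2$. Since only countably many holdings occur, we need no regularity of $y\mapsto\mathcal Z^y$. Set
$$K_t=\mathrm{cl}\{\mathcal Z_t^y:y\in\mathbb Q^n\}.$$
If $\mathcal Z^y$ is continuous in $y$, for instance under Assumption (B) of [17], then $K_t=\mathrm{cl}(\mathrm{Im}_t(Z))$.

### 2.3. Approximate completeness and expected utility

**Definition 2.1.** The market is *approximately complete* if $\{x+\mathcal I(\theta):x\in\mathbb R,\ \theta\text{ simple}\}$ is dense in $L^2$. The payoff vector $S$ is *spanning* if $K_t=\mathbb R^d$ a.e.

**Proposition 2.2.** *Let $S$ be spanning and $H\in L^\infty$.*

*(i) For every $\varepsilon>0$ there is $\theta\in\Theta_{\mathbb Q}$ with $|p(H)+\mathcal I(\theta)-H|\le\varepsilon$ a.s.*

*(ii) There are simple strategies $\theta^m$ with uniformly bounded gains such that $p(H)+\mathcal I(\theta^m)\to H$ in probability. In particular, the market is approximately complete.*

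*Conversely, if $G$ is Lipschitz and the market is approximately complete, then $S$ is spanning.*

**Corollary 2.3.** *Let $S$ be bounded and spanning, $U:\mathbb R\to\mathbb R$ continuous, $H_L\in L^\infty$ and $x_0\in\mathbb R$. Then*
$$\sup_{\theta\text{ simple}}\mathbf E[U(x_0+\mathcal I(\theta)+H_L)]=\sup\{\mathbf E[U(X+H_L)]:X\in L^\infty,\ p(X)=x_0\}.$$

## 3. The minimal number of securities

Given $g$ and $H_{\rm M}$, let $N$ be the least $n\ge1$ for which some $S=(S^1,\dots,S^n)$ makes the market approximately complete.

**Theorem 3.1.** *Under Assumption (G) and for $d\ge2$,*
$$N=\begin{cases}1&\text{if $G$ is not Lipschitz},\\ 2&\text{if $G$ is Lipschitz and not linear},\\ d&\text{if $G$ is linear}.\end{cases}$$
*In each case the minimum is attained by a bounded spanning $S$, which may depend on $g$ and $H_{\rm M}$.*

**Example 1.** The three explicit drivers in Example 1 of [17] fall into the three cases. A risk-neutral Market Maker, $G=0$, needs $d$ securities. One with drift ambiguity, $G(z)=\delta|z|$, needs two for every $\delta>0$. One with exponential utility, $G(z)=\frac\gamma2|z|^2$, needs one for every $\gamma>0$.

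## 4. Completion with one security

Let $\mathcal S=\{S\in L^2:0\le S\le1\}$. This is a complete metric space for the $L^2$ distance.

**Theorem 4.1.** *Suppose that $G$ is not Lipschitz. There is a dense $G_\delta$ subset of $\mathcal S$ all of whose elements $S$ have the following properties.*

*(a) $S$ is spanning.*

*(b) For every $H\in L^\infty$ and $\varepsilon>0$ there are $y\in\mathbb N$ and a deterministic $s\in(0,T)$ such that*
$$\|p(H)+\mathcal I(y\mathbf 1_{(0,s]})-H\|_{L^2}<\varepsilon .$$

In (b) the trader buys $y$ units at time $0$ and sells them at time $s$. The claim is selected by these two numbers alone.

Spanning by one security does not require an irregular or path-dependent payoff.

**Proposition 4.2.** *Let $G(z)=\frac\gamma2|z|^2$ with $\gamma>0$, let $\eta$ be constant and let $H_{\rm M}=0$. There is a smooth $h:\mathbb R^d\to[0,1]$, with bounded derivatives of all orders and independent of $\gamma,\eta,T$, such that the following holds for $S=h(W_T)$. For every $t<T$ and every value of $W_t$, the curve $y\mapsto\mathcal Z^y_t$ is smooth and has dense image in $\mathbb R^d$.*

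**Remark 4.3.** This market satisfies Assumptions (B1) and (H0)(i) of [17], and the constraint $\mathrm{cl}(\mathrm{Im}_t(Z))$ used there is void. The image itself is a Lebesgue null set, so the exact completeness condition of [10] fails. In the proof the order size acts as an inverse temperature. The construction borrows from examples of Gibbs measures without a zero-temperature limit [9, 6].

## 5. Lipschitz drivers

In this section $G$ is Lipschitz. For $\lambda\in(0,1]$ put $G_\lambda(z)=\lambda G(z/\lambda)$, and let $G_0=\lim_{\lambda\downarrow0}G_\lambda$ be the recession function. These functions are convex, vanish at $0$ and share the Lipschitz constant of $G$. The map $\lambda\mapsto G_\lambda(z)$ is continuous and nonincreasing on $[0,1]$, and $G_0$ is positively homogeneous. Write $g_\lambda(t,z)=G_\lambda(z)-\eta_t\cdot z$, and let $(\rho^0(\xi),V^0(\xi))$ solve (2.1) with driver $g_0$.

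**Theorem 5.1.** *If $G$ is Lipschitz and not linear, there is a bounded spanning pair $(S^1,S^2)$.*

The next theorem shows that two is optimal.

**Theorem 5.2.** *Let $G$ be Lipschitz, $n=1$ and $S\in L^2$. There is a version of $\mathcal Z^y$ which, a.e., is locally absolutely continuous in $y$ and satisfies*
$$\lim_{y\to\pm\infty}\mathcal Z^y_t/|y|=V^0_t(\pm S). \tag{5.1}$$
*Moreover, $K_t$ is Lebesgue null on a set of positive $d\mathbf P\times dt$ measure. In particular, $S$ is not spanning.*

**Remark 5.3.** Ordinary BSDE stability gives (5.1) in $\mathbb H^2$. That would not suffice here, because the trader chooses $y$ as a function of $(t,\omega)$.

## 6. Conclusion

For the drivers in Assumption (G), any nonlinearity of the price curve makes the number of securities needed for approximate completeness independent of the number $d\ge2$ of risk factors. That number is one or two according to the growth of the driver. The payoffs are specially designed or Baire-generic, and we give no bound on the positions required. Open questions include the trade-off between position limits and hedging error, and the classification for drivers whose nonlinear part depends on $(t,\omega)$.

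## References

[1] M. Anthropelos, S. Robertson and K. Spiliopoulos. Optimal investment, derivative demand, and arbitrage under price impact. *Math. Finance* 31, 2021.

[2] P. Bank and D. Baum. Hedging and portfolio optimization in financial markets with a large trader. *Math. Finance* 14, 2004.

[3] P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. II: Continuous-time case. *Ann. Appl. Probab.* 25, 2015.

[4] P. Briand and Y. Hu. Quadratic BSDEs with convex generators and unbounded terminal conditions. *Probab. Theory Related Fields* 141, 2008.

[5] Z. Chen and R. Kulperger. Minimax pricing and Choquet pricing. *Insurance Math. Econom.* 38, 2006.

[6] D. Coronel and J. Rivera-Letelier. Sensitive dependence of Gibbs measures at low temperatures. *J. Stat. Phys.* 160, 2015.

[7] D. Duffie and C.-F. Huang. Implementing Arrow–Debreu equilibria by continuous trading of few long-lived securities. *Econometrica* 53, 1985.

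[8] N. El Karoui, S. Peng and M.-C. Quenez. Backward stochastic differential equations in finance. *Math. Finance* 7, 1997.

[9] A. C. D. van Enter and W. M. Ruszel. Chaotic temperature dependence at zero temperature. *J. Stat. Phys.* 127, 2007.

[10] M. Fukasawa. Efficient price dynamics in a limit order market: an utility indifference approach. arXiv:1410.8224.

[11] M. Fukasawa and M. Stadje. Perfect hedging under endogenous permanent market impacts. *Finance Stoch.* 22, 2018.

[12] D. German. Hedging in an equilibrium-based model for a large investor. arXiv:0910.3258.

[13] K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bull. Amer. Math. Soc.* 36, 1999.

[14] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9, 1963.

[15] M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28, 2000.

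[16] D. C. Nachman. Spanning and completeness with options. *Rev. Financ. Stud.* 1, 1988.

[17] T. Nguyen and M. Stadje. Utility maximization under endogenous pricing. arXiv:2005.04312.

## Appendix A. BSDEs

Below, $\Phi$ is the standard normal distribution function, and the constants $c,C>0$ may change from line to line. We use three standard facts.

**(F1)** ([15]; [4, Theorem 5, Corollary 6, Proposition 7].) Let the driver be convex in $z$ and bounded in modulus by $C(1+|z|^2)$. For $\xi\in L^\infty$, equation (2.1) has exactly one solution with $\rho(\xi)$ bounded, and $V(\xi)\in\mathbb H^p$ for all $p<\infty$. The process $\rho(\xi)$ is monotone in $\xi$ and in the driver. If the $\xi_m$ are uniformly bounded and $\xi_m\to\xi$ in probability, then $V(\xi_m)\to V(\xi)$ in every $\mathbb H^p$.

**(F2)** Since $g(t,0)=0$, uniqueness and comparison imply the following.

- For bounded $\mathcal F_s$-measurable $X$, we have $\rho_s(\xi+X)=\rho_s(\xi)+X$, and $V(\xi+X)=V(\xi)$ on $(s,T]$.
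- If $\xi=\xi'$ on $A\in\mathcal F_s$, the two solutions agree on $A\times[s,T]$.
- The solutions with terminal values $\xi$ and $\rho_s(\xi)$ agree on $[0,s]$.
- $\|\rho_s(\xi)-\rho_s(\xi')\|_\infty\le\|\xi-\xi'\|_\infty$.

**(F3)** ([8, Section 2], with the a priori estimate in conditional form.) For drivers $g,g'$ that are $L$-Lipschitz and vanish at $0$, and for $\xi,\xi'\in L^2$, there are unique square-integrable solutions $(Y,V)$ and $(Y',V')$. They satisfy
$$|Y_t-Y_t'|^2+\mathbf E_t\int_t^T|V_s-V'_s|^2ds\le C_{L,T}\,\mathbf E_t\Big[|\xi-\xi'|^2+\int_t^T|(g-g')(s,V'_s)|^2ds\Big].$$

We also need a conditional intermediate value theorem.

**Lemma A.1.** *Let $\xi_0,\xi_1\in L^\infty$, and let $X$ be $\mathcal F_s$-measurable with $\rho_s(\xi_0)\le X\le\rho_s(\xi_1)$. Then $\rho_s((1-\alpha)\xi_0+\alpha\xi_1)=X$ for some $\mathcal F_s$-measurable $\alpha$ with values in $[0,1]$.*

**Proof.** Write $R(\alpha)$ for the left-hand side, and start from $\alpha^-=0$, $\alpha^+=1$. Let $\bar\alpha$ be their midpoint. Replace $\alpha^-$ by $\bar\alpha$ on $\{R(\bar\alpha)\le X\}\in\mathcal F_s$, and replace $\alpha^+$ by $\bar\alpha$ on the complement. By the second property in (F2), this preserves $R(\alpha^-)\le X\le R(\alpha^+)$. Under iteration $\alpha^\pm$ converge uniformly to a common limit $\alpha$, and the last property in (F2) gives $R(\alpha)=X$. ∎

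Finally we introduce a countable family of test claims. For $z\in\mathbb Q^d$ and $l\in\mathbb N$, let $\tau_{z,l}$ be the first time, capped at $T$, at which $z\cdot W_t-\int_0^tg(s,z)ds$ has modulus $l$. Let $X^{z,l}\in L^\infty$ be the value of this process at $\tau_{z,l}$. Then $V(X^{z,l})=z\mathbf 1_{[0,\tau_{z,l}]}$, and a.s. $\tau_{z,l}=T$ for large $l$. Hence
$$S\text{ is spanning if }V_t(X^{z,l})\in K_t\text{ a.e. for all }z,l. \tag{A.1}$$

## Appendix B. Proofs of Sections 2 and 3

**Proof of Proposition 2.2.** Put $\zeta=V(H-H_{\rm M})$ and define the hedging error
$$e^\theta_t=\int_0^t(\mathcal Z^\theta_s-\zeta_s)\cdot dW_s-\int_0^t\big(g(s,\mathcal Z_s^\theta)-g(s,\zeta_s)\big)ds .$$
By (2.1) and (2.2), $e^\theta_T=p(H)+\mathcal I(\theta)-H$. Convexity and quadratic growth give $|g(t,z)-g(t,z')|\le C(1+|z|+|z'|)|z-z'|$. Therefore, for $q=1,2$,
$$\mathcal Z^{\theta^m}\to\zeta\text{ in }\mathbb H^{2q}\quad\Longrightarrow\quad\sup_t|e^{\theta^m}_t|\to0\text{ in }L^q. \tag{B.1}$$
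Enumerate $\mathbb Q^n$, and let $\vartheta^\delta_t$ be the first $y$ with $|\mathcal Z^y_t-\zeta_t|<\delta$. Since $S$ is spanning, this defines an element of $\Theta_{\mathbb Q}$.

(i) For $j\ge1$, use (B.1) to choose $\delta_j\le1$ such that the error $e^j$ of $\vartheta^{\delta_j}$ satisfies $\mathbf P(\sup_t|e^j_t|\ge\varepsilon2^{-j-1})\le2^{-j}$. Let $\sigma_0=0$, and let $\sigma_j$ be the first time after $\sigma_{j-1}$, capped at $T$, at which $|e^j_t-e^j_{\sigma_{j-1}}|=\varepsilon2^{-j}$. Then $\mathbf P(\sigma_j<T)\le2^{-j}$, so a.s. $\sigma_j=T$ eventually. Put $\theta=\vartheta^{\delta_j}$ on $(\sigma_{j-1},\sigma_j]$. Then $|\mathcal Z^\theta-\zeta|\le1$ and $|e^\theta|\le\varepsilon$.

(ii) Replace $\vartheta^\delta$ by $0$ wherever it is not among the first $l$ points of the enumeration. As $l\to\infty$ the exposures converge in $\mathbb H^2$, being dominated by $|\zeta|+\delta+|\mathcal Z^0|$. A predictable process with finitely many values is a limit in measure of simple strategies with values in the same finite set, and dominated convergence applies again. So there are simple $\tilde\theta^m$ with $\mathcal Z^{\tilde\theta^m}\to\zeta$ in $\mathbb H^2$.

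Let $\theta^m$ follow $\tilde\theta^m$ until the error has modulus $1$, and be zero afterwards. From then on the error has the increments of the bounded process $\rho(-H_{\rm M})-\rho(H-H_{\rm M})$. Thus $e_T^{\theta^m}$ is uniformly bounded, and by (B.1) it tends to zero in probability.

For the converse let $G$ be Lipschitz. By (F3), $y\mapsto\mathcal Z^y$ is continuous into $\mathbb H^2$. Hence $\mathcal Z^\theta_t\in K_t$ a.e. for every simple $\theta$. Fix $z\in\mathbb Q^d$ and choose $x_m,\theta^m$ with
$$x_m+\mathcal I(\theta^m)-H_{\rm M}\to z\cdot W_T-\int_0^Tg(t,z)\,dt\quad\text{in }L^2.$$
The BSDE integrands of the two sides are $\mathcal Z^{\theta^m}$ and $z$. By (F3), $\mathcal Z^{\theta^m}\to z$ in $\mathbb H^2$, so $z\in K_t$ a.e. ∎

**Proof of Corollary 2.3.** For simple $\theta$, the process $\int_0^\cdot(\mathcal Z^\theta\cdot dW-g(t,\mathcal Z^\theta)dt)$ is a finite sum of increments of bounded processes. By (2.2) and uniqueness, $\mathcal I(\theta)$ is bounded and $p(x_0+\mathcal I(\theta))=x_0$. This gives "$\le$". Proposition 2.2(ii) and bounded convergence give "$\ge$". ∎

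**Proof of Theorem 3.1.** The first two cases follow from Proposition 2.2 and Theorems 4.1, 5.1 and 5.2, which are proved below.

Let $G(z)=q\cdot z$. Then $\mathcal Z^y=V(-H_{\rm M})+\sum_iy^iV(S^i)$, so $K_t$ is an affine space of dimension at most $n$. Hence $N\ge d$ by Proposition 2.2. Now put $B=W+\int_0^\cdot(\eta_s-q)ds$ and $S^i=\mathbf 1_{\{B^i_T>0\}}$ for $i\le d$. Then $\rho_t(S^i)=\Phi(B^i_t/\sqrt{T-t})$, so $V_t(S^i)$ is a positive multiple of the $i$-th unit vector. Thus $S$ is spanning. ∎

## Appendix C. Proofs of Section 4

**Lemma C.1.** *Suppose that $G$ is not Lipschitz. Let $s\in(0,T)$ and $\xi\in L^\infty$. The set of $S\in\mathcal S$ such that $V(yS-H_{\rm M})=V(\xi)$ on $[0,s]$ for some $y\in\mathbb N$ is dense in $\mathcal S$.*

**Proof.** Fix $S_0\in\mathcal S$ and $\delta\in(0,1/3)$. The subgradients of $G$ are unbounded. So there are vectors $q$ of arbitrarily large norm, and constants $c_q\ge0$, with $G(z)\ge q\cdot z-c_q$ for all $z$. Let $\mathbf Q^q$ be the measure under which $W$ has drift $q-\eta$. Comparison gives
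$$\rho_s(\xi')\ge\mathbf E^{\mathbf Q^q}[\xi'|\mathcal F_s]-c_qT,\qquad\xi'\in L^\infty.$$
The event $A=\{q\cdot(W_T-W_s)>|q|^2(T-s)/2\}$ satisfies
$$\mathbf P(A)=\Phi\big(-\tfrac12|q|\sqrt{T-s}\big),\qquad\mathbf Q^q(A|\mathcal F_s)\ge\Phi\big((\tfrac12|q|-\|\eta\|_\infty)\sqrt{T-s}\big).$$
Fix $q$ with $\mathbf P(A)\le\delta$ and $\mathbf Q^q(A|\mathcal F_s)\ge1-\delta$, and put
$$S(\alpha)=(S_0\wedge(1-3\delta))\mathbf 1_{A^c}+\alpha\mathbf 1_A.$$
Then
$$\rho_s(yS(0)-H_{\rm M})\le y(1-3\delta)+\|H_{\rm M}\|_\infty,$$
$$\rho_s(yS(1)-H_{\rm M})\ge y(1-\delta)-\|H_{\rm M}\|_\infty-c_qT .$$
For large $y\in\mathbb N$, the variable $y(1-2\delta)+\rho_s(\xi)$ lies between these bounds. Lemma A.1 gives an $\mathcal F_s$-measurable $\alpha\in[0,1]$ with
$$\rho_s(yS(\alpha)-H_{\rm M})=y(1-2\delta)+\rho_s(\xi).$$
By (F2) the integrands agree on $[0,s]$. Finally, $S(\alpha)\in\mathcal S$ and $\|S(\alpha)-S_0\|_{L^2}\le3\delta+\sqrt\delta$. ∎

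**Proof of Theorem 4.1.** Since $\mathbb H^4$ is separable, there are $\xi_j\in L^\infty$ such that the $V(\xi_j)$ are $\mathbb H^4$-dense in $\{V(\xi):\xi\in L^\infty\}$. For rational $s\in(0,T)$ and $j,m\in\mathbb N$, consider
$$\bigcup_{y\in\mathbb N}\big\{S\in\mathcal S:\|(V(yS-H_{\rm M})-V(\xi_j))\mathbf 1_{[0,s]}\|_{\mathbb H^4}<1/m\big\}.$$
This set is open by (F1) and dense by Lemma C.1. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Let $S$ belong to it. Then for each rational $s\in(0,T)$ and each $\xi\in L^\infty$, the process $V(\xi)\mathbf 1_{[0,s]}$ is an $\mathbb H^4$-limit of processes $\mathcal Z^y\mathbf 1_{[0,s]}$ with $y\in\mathbb N$.

Taking $\xi=X^{z,l}$ and passing to an a.e. convergent subsequence, we obtain (a) from (A.1).

For (b) take $\xi=H-H_{\rm M}$. The strategy $y\mathbf 1_{(0,s]}$ has exposure $\mathcal Z^y\mathbf 1_{(0,s]}+\mathcal Z^0\mathbf 1_{(s,T]}$. Choosing first $s$ close to $T$ and then $y$ brings it arbitrarily close to $V(\xi)$ in $\mathbb H^4$. Now apply (B.1). ∎

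**Proof of Proposition 4.2.** Let $(x_j)_{j\ge1}$ be a sequence with $|x_j|\le j$ in which each point of $\mathbb Q^d$ occurs infinitely often. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ exactly at the origin. For a unit vector $e$ put
$$R_k=(k!)^2,\qquad a_k=x_{\lfloor k/2\rfloor}+(-1)^kR_ke,\qquad h=\sum_{k\ge2}\Big(1-\frac1k\Big)\psi(\cdot-a_k).$$
The summands have disjoint supports, so $h$ has the stated regularity.

Fix $\tau=T-t>0$ and $x=W_t-\eta\tau$. Let $\nu_\beta$ be the probability measure with density proportional to $\exp(\beta h(w)-|w-x|^2/(2\tau))$, and let $m(\beta)$ be its mean. Here
$$\rho_t(yS)=\frac1\gamma\log\int(2\pi\tau)^{-d/2}e^{\gamma yh(w)-|w-x|^2/(2\tau)}dw,$$
and differentiation in $x$ gives $\mathcal Z^y_t=(m(\gamma y)-x)/(\gamma\tau)$. It remains to show that the smooth curve $m$ has dense image.

Fix $\delta\in(0,1)$, let $B_k$ be the ball of radius $\delta$ around $a_k$, and set $\beta_k=k^3R_k^2$. Let $k$ be large and $\beta\in[\beta_k,\beta_{k+1}]$. Integrating over the ball of radius $1/\beta$ around $a_k$ bounds the normalizing constant of $\nu_\beta$ below by $\beta^{-d}\exp(\beta(1-1/k)-CR_k^2)$. Outside $\bigcup_{i\ge k}B_i$ we have $h\le1-1/(k-1)$. Hence
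$$\int_{(\bigcup_{i\ge k}B_i)^c}(1+|w|)\,d\nu_\beta\le\beta^d\exp(CR_k^2-\beta/k^2)\le e^{-R_k^2}. \tag{C.1}$$
Since $0\le h\le1$ and $R_{j+1}^2=(j+1)^4R_j^2$, the Gaussian tail gives, for large $j$ and $0\le\beta\le\beta_j$,
$$\int_{\bigcup_{i>j}B_i}(1+|w|)\,d\nu_\beta\le C\exp(\beta_j-cR_{j+1}^2)\le e^{-R_j^2}. \tag{C.2}$$

Write $\mu(\beta)=\nu_\beta(B_k)$. By (C.1), and (C.2) with $j=k+1$,
$$\sup_{\beta\in[\beta_k,\beta_{k+1}]}|m(\beta)-\mu(\beta)a_k-(1-\mu(\beta))a_{k+1}|\le\delta+o(1)\qquad(k\to\infty).$$
At the endpoints the same two estimates give $\mu(\beta_k)\ge1-2e^{-R_k^2}$ and $\mu(\beta_{k+1})\le e^{-R_{k+1}^2}$. By continuity, $\mu$ takes the value $R_{k+1}/(R_k+R_{k+1})$ on this interval. For $k=2j$ the corresponding convex combination of $a_k$ and $a_{k+1}$ is $x_j$. So the curve comes within $2\delta$ of $x_j$ for all large $j$, and therefore of every rational point. Since $\delta$ was arbitrary, the image is dense. ∎

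## Appendix D. Proofs of Section 5

Let $L$ be a common Lipschitz constant of all $G_\lambda$ and $g_\lambda$. For $\lambda\in(0,1]$, multiplying the solution of (2.1) with terminal value $\xi/\lambda-H_{\rm M}$ by $\lambda$ gives the solution with driver $g_\lambda$ and terminal value $\xi-\lambda H_{\rm M}$.

**Lemma D.1.** *For $\xi\in L^\infty$ and $t\le T$, we have $\|r^{-1}\rho_t(r\xi-H_{\rm M})-\rho^0_t(\xi)\|_\infty\to0$ as $r\to\infty$.*

**Proof.** By Dini's theorem, $\varpi(\lambda)=\sup_{|z|\le1}(G_0-G_\lambda)(z)$ decreases to $0$ as $\lambda\downarrow0$. For $|z|>1$ we have $(G_0-G_\lambda)(z)=|z|(G_0-G_{\lambda/|z|})(z/|z|)$. So $0\le(G_0-G_\lambda)(z)\le\varpi(\lambda)(1+|z|)$ for all $z$. By (F3), $\mathbf E_t\int_t^T|V^0_s(\xi)|^2ds\le C\|\xi\|_\infty^2$. A second use of (F3), with $\lambda=1/r$, bounds the squared norm in question by $C\lambda^2\|H_{\rm M}\|_\infty^2+C\varpi(\lambda)^2(1+\|\xi\|_\infty^2)$. ∎

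**Proof of Theorem 5.1.** We construct random convex functions $f_k$ on $[0,1]$ that converge to an affine function $S^1+uS^2$. At selected points $u$, the value $f_k(u)$ is the time-$t_k$ price of the portfolio $(1,u)$ under $\rho^0$, and we can perturb it freely.

*Step 1: one period.* There is a unit vector $e$ with $b:=\frac12(G_0(e)+G_0(-e))>0$. Otherwise $0\le G(z)+G(-z)\le G_0(z)+G_0(-z)=0$ for all $z$, and $G$, being odd and convex, would be linear. Put $\mu=\frac12(G_0(e)-G_0(-e))$ and $B_t=e\cdot W_t+\int_0^t(e\cdot\eta_s-\mu)ds$. For real $x$,
$$-g_0(t,xe)\,dt+xe\cdot dW_t=-b|x|\,dt+x\,dB_t. \tag{D.1}$$
Choose $0=t_0<t_1<\cdots\uparrow T$ with $t_k-t_{k-1}$ proportional to $k^{-3/2}$, and set
$$E_k=\{B_{t_k}>B_{t_{k-1}}\},\qquad\pi_k=\Phi\big(b\sqrt{t_k-t_{k-1}}\big).$$
Then $2\pi_k-1\ge ck^{-3/4}$. We claim that for bounded $\mathcal F_{t_{k-1}}$-measurable $A^\pm\ge0$ with $A^+A^-=0$,
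$$\rho^0_{t_{k-1}}(A^+\mathbf 1_{E_k}+A^-\mathbf 1_{E_k^c})=\pi_k(A^++A^-). \tag{D.2}$$
This is the familiar valuation of a monotone claim under drift ambiguity, cf. [5]. Indeed, on $[t_{k-1},t_k)$ the processes
$$N_t^\pm=\Phi\Big(\frac{\pm(B_t-B_{t_{k-1}})+b(t_k-t)}{\sqrt{t_k-t}}\Big)$$
satisfy $dN^\pm=n^\pm(\pm dB-b\,dt)$ with $n^\pm\ge0$. They start at $\pi_k$ and tend to $\mathbf 1_{E_k}$ and $\mathbf 1_{E_k^c}$ respectively. By (D.1), $A^+N^++A^-N^-$ is the bounded solution of the BSDE with driver $g_0$. This proves (D.2).

*Step 2: a random search.* We define step functions $w_k$ on $[0,1]$, determined by $E_1,\dots,E_k$. Each is at least $1$ on some interval and zero outside it. Let $w_0=1$. Given $w_{k-1}$, let $J_k=[v_k^-,v_k^+]$ be the interval that leaves one third of $\int w_{k-1}$ on either side. Put
$$\chi_k=\pi_k^{-1}\mathbf 1_{E_k^c}\mathbf 1_{[0,v_k^-)}+\mathbf 1_{J_k}+\pi_k^{-1}\mathbf 1_{E_k}\mathbf 1_{(v_k^+,1]},\qquad w_k=\chi_kw_{k-1}.$$
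Note that $w_k\ge1$ on $J_k$. The mass $m_k=\int_0^1w_k$ is deterministic, and
$$m_k=\tfrac13(1+\pi_k^{-1})m_{k-1}\le\big(1-\tfrac13(2\pi_k-1)\big)m_{k-1}.$$
Hence $m_k\le\exp(-ck^{1/4})$ and $\sum_km_k<\infty$. This is where the nonlinearity of $G$ is used.

For a function $f$ on $[0,1]$ with Lipschitz derivative, define
$$T_kf=f-f^+-f^-+\pi_k^{-1}(\mathbf 1_{E_k}f^++\mathbf 1_{E_k^c}f^-),$$
where
$$f^+(u)=\int_{v_k^+}^1(u-v)_+f''(v)\,dv,\qquad f^-(u)=\int_0^{v_k^-}(v-u)_+f''(v)\,dv.$$
The operator $T_k$ is linear, and
$$T_kf=f\text{ on }J_k,\qquad(T_kf)''=\chi_kf'',\qquad\sup_u|T_kf(u)-f(u)|\le\int_0^1|f''|. \tag{D.3}$$
If $f$ is convex, then $f^\pm\ge0$ and $f^+f^-=0$. If moreover $f$ and $u$ are $\mathcal F_{t_{k-1}}$-measurable, with $f$ and $f''$ uniformly bounded, then (D.2) gives
$$\rho^0_{t_{k-1}}\big(T_kf(u)\big)=f(u). \tag{D.4}$$

*Step 3: a family of payoffs.* By induction on $k$, and separately on each atom of $\sigma(E_1,\dots,E_{k-1})$, choose disjoint nondegenerate closed intervals $I_{k,1},I_{k,2},\ldots\subset J_k$ with two properties. Their midpoints $u_{k,i}$ are rational and converge as $i\to\infty$. None of them contains a point $u_{j,i'}$ with $j<k$. This is possible because the earlier points form finitely many convergent sequences, and hence a nowhere dense set.

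On the same atoms choose $C^2$ functions $\varphi_{k,i}$ supported in $I_{k,i}$ such that
$$|\varphi_{k,i}|\le2^{-k-i},\qquad|\varphi_{k,i}''|\le2^{-k-i},\qquad\varphi_{k,i}(u_{k,i})=c_{k,i}>0.$$
As there are finitely many atoms, we may take $c_{k,i}$ deterministic.

Let $\mathcal A$ be the set of families $a=(a_{k,i})_{k,i\ge1}$ in which $a_{k,i}$ is $\mathcal F_{t_k}$-measurable with values in $[-1,1]$. It is complete for the metric $\mathbf E[D(a,a')]$, where $D(a,a')=\sum_{k,i}2^{-k-i}|a_{k,i}-a'_{k,i}|$. For $a\in\mathcal A$ define
$$f_0^a(u)=u^2/2,\qquad f^a_k=T_kf^a_{k-1}+\sum_ia_{k,i}\varphi_{k,i}.$$
Since $w_k\ge1$ on $J_k$, induction using (D.3) gives $|(f_k^a)''-w_k|\le(1-2^{-k})w_k$. So $f_k^a$ is convex and $\mathcal F_{t_k}$-measurable, and
$$\int_0^1(f_k^a)''\le2m_k,\qquad\sup_u|f^a_k(u)-f^a_{k-1}(u)|\le2m_{k-1}+2^{-k}.$$
Thus $f_k^a$ converges uniformly in $(u,\omega)$. Its distance from its chord is at most $2m_k$, so the limit is affine:
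$$f^a_\infty(u)=S^1(a)+uS^2(a),$$
with $S(a)$ bounded uniformly in $a$.

The objects $T_k$, $u_{k,i}$ and $\varphi_{k,i}$ do not depend on $a$. Hence $S(a)$ is pathwise affine in $a$. The same induction gives $|(f_k^a-f_k^{a'})''|\le D(a,a')w_k$. Summing the increments with (D.3) then yields
$$|S(a)-S(a')|\le C\,D(a,a'). \tag{D.5}$$

*Step 4: prices at the marked points.* Let $u=u_{k,i}$. For $j>k$ all the functions $\varphi_{j,i'}$ vanish at $u$, so $f^a_j(u)=T_jf^a_{j-1}(u)$. By (D.4) and time consistency, $\rho^0_{t_k}(f_j^a(u))=f^a_k(u)$. Let $j\to\infty$, and use $u\in J_k$ and the disjointness of the intervals $I_{k,i'}$. This gives
$$\rho^0_{t_k}\big(f^a_\infty(u_{k,i})\big)=f^a_{k-1}(u_{k,i})+c_{k,i}\,a_{k,i}. \tag{D.6}$$
The first term on the right is $\mathcal F_{t_{k-1}}$-measurable and does not depend on $a_{k,i}$.

*Step 5: Baire's theorem.* For $k,m\in\mathbb N$ and a test claim $\xi=X^{z,l}$, let $O(k,\xi,m)$ be the set of $a\in\mathcal A$ such that, for some $i,r\in\mathbb N$,
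$$\big\|\big(V(rf^a_\infty(u_{k,i})-H_{\rm M})-V(\xi)\big)\mathbf 1_{(t_{k-1},t_k]}\big\|_{\mathbb H^2}<1/m.$$
This set is open by (D.5) and (F1).

To see that it is dense, fix $a$ and $i$, and write $u=u_{k,i}$ and $F=f^a_{k-1}(u)$. Let $a^\pm$ be $a$ with the coordinate $(k,i)$ replaced by $\pm1$. By (D.6) and Lemma D.1, $r^{-1}\rho_{t_k}(rf_\infty^{a^\pm}(u)-H_{\rm M})\to F\pm c_{k,i}$ in $L^\infty$. Hence, for large $r\in\mathbb N$,
$$\rho_{t_k}(rf_\infty^{a^-}(u)-H_{\rm M})\le rF+\rho_{t_k}(\xi)\le\rho_{t_k}(rf_\infty^{a^+}(u)-H_{\rm M}).$$
Since $f^a_\infty$ is pathwise affine in $a$, Lemma A.1 yields $a'=(1-\alpha)a^-+\alpha a^+\in\mathcal A$ with
$$\rho_{t_k}(rf^{a'}_\infty(u)-H_{\rm M})=rF+\rho_{t_k}(\xi).$$
As $F$ is $\mathcal F_{t_{k-1}}$-measurable, (F2) shows that $V(rf^{a'}_\infty(u)-H_{\rm M})=V(\xi)$ on $(t_{k-1},t_k]$. So $a'\in O(k,\xi,m)$. Also $D(a,a')\le2^{1-k-i}$, and $i$ was arbitrary. This proves density.

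By Baire's theorem, some $a$ lies in all the sets $O(k,\xi,m)$. Take $S=S(a)$. We have $rf^a_\infty(u_{k,i})=y\cdot S$ with $y=(r,ru_{k,i})$. This $y$ is $\mathcal F_{t_{k-1}}$-measurable and takes finitely many values in $\mathbb Q^2$. By (F2), $V_t(y\cdot S-H_{\rm M})\in K_t$ a.e. on $(t_{k-1},t_k]$. Since $K_t$ is closed, $V_t(X^{z,l})\in K_t$ a.e. on each of these intervals. They cover $(0,T)$, so $S$ is spanning by (A.1). ∎

**Proof of Theorem 5.2.** Adding a constant to $H_{\rm M}$ does not change $\mathcal Z^y$, so we assume $H_{\rm M}\ge0$. By (F3), $y\mapsto\mathcal Z^y$ is a Lipschitz curve in the Hilbert space $\mathbb H^2$. It is therefore the Bochner integral of its derivative. Fubini's theorem gives a version that is locally absolutely continuous in $y$ a.e., and we use this version.

For $\lambda\in[0,1]$ let $(Y^\lambda,V^\lambda)$ solve the BSDE with driver $g_\lambda$ and terminal value $S-\lambda H_{\rm M}$. Thus $V^\lambda=\lambda\mathcal Z^{1/\lambda}$ for $\lambda>0$, and $V^0=V^0(S)$. Let $M$ be the continuous martingale $M_t=1+\mathbf E_t[S^2]$. By (F3),
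$$|Y_t^\lambda|^2+\mathbf E_t\int_t^T|V^\lambda_s|^2ds\le CM_t. \tag{D.7}$$

*Step 1: a grid adapted to $G$.* The function
$$\kappa(\lambda)=\lambda+\int_{\mathbb R^d}(G_0-G_\lambda)(z)(1+|z|)^{-d-2}dz$$
is finite, continuous and strictly increasing on $[0,1]$, with $\kappa(0)=0$. For $\lambda<\lambda'$, the function $\Delta=G_\lambda-G_{\lambda'}$ is nonnegative and $2L$-Lipschitz, and it vanishes at $0$. So it is at least $\Delta(z)/2$ on the ball around $z$ of radius $\Delta(z)/(4L)\le|z|/2$. Hence
$$\kappa(\lambda')-\kappa(\lambda)\ge c\,\Delta(z)^{d+1}(1+|z|)^{-d-2}.$$
Let $\Lambda_m=\kappa^{-1}\{j2^{-m}\kappa(1):0\le j\le2^m\}$ and $\varepsilon_m=2^{-m/(d+1)}$. Since $(d+2)/(d+1)\le3/2$, adjacent points $\lambda<\lambda'$ of $\Lambda_m$ satisfy
$$\lambda'-\lambda\le C\varepsilon_m,\qquad0\le(G_\lambda-G_{\lambda'})(z)\le C\varepsilon_m(1+|z|)^{3/2}. \tag{D.8}$$

*Step 2: increments of $Y$.* For such a pair $I=(\lambda,\lambda')$ put $Y^I=Y^\lambda-Y^{\lambda'}$ and $V^I=V^\lambda-V^{\lambda'}$. Then
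$$dY^I=-(a^I+\beta^I\cdot V^I)\,dt+V^I\cdot dW,\qquad Y^I_T=(\lambda'-\lambda)H_{\rm M},$$
where $a^I=(G_\lambda-G_{\lambda'})(V^\lambda)\ge0$ and $|\beta^I|\le L$. Thus $Y^I_t=\mathbf E_t[\Gamma(Y_T^I+\int_t^Ta^I_sds)]$, where $\Gamma$ is the stochastic exponential of $\int\beta^I\cdot dW$ over $[t,T]$ and $\mathbf E_t[\Gamma^4]\le C$. Hölder's inequality with exponents $4$ and $4/3$, together with (D.7) and (D.8), gives
$$0\le Y^I_t\le C\varepsilon_mM_t,\qquad\sum_IY_t^I=Y^0_t-Y^1_t\le CM_t. \tag{D.9}$$
Here and below, $I$ runs over the adjacent pairs of $\Lambda_m$.

*Step 3: chaining.* Fix $R>M_0$ and let $\tau=\inf\{t:M_t\ge R\}\wedge T$. Write $\|V\|^2=\mathbf E\int_0^\tau|V_t|^2dt$. Itô's formula for $(Y^I)^2$ and Young's inequality yield
$$\tfrac12\|V^I\|^2\le\mathbf E[(Y^I_\tau)^2]+\mathbf E\int_0^\tau\big(2Y^I_ta^I_t+2L^2(Y^I_t)^2\big)dt.$$
Put
$$V^*_m=\max_{\lambda\in\Lambda_m}|V^\lambda|,\qquad D_m=\max_I|V^I|,\qquad x_m=1+\|V_m^*\|<\infty.$$
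On $[0,\tau]$, (D.8) and (D.9) give $\sum_I(Y^I)^2\le C_R\varepsilon_m$ and $\sum_IY^Ia^I\le C_R\varepsilon_m(1+V_m^*)^2$. Summing over $I$, we obtain
$$\|D_m\|^2\le\sum_I\|V^I\|^2\le C_R\,\varepsilon_m\,x_m^2.$$
Since $V_m^*\le V^*_{m-1}+D_m$, it follows that $x_m\le x_{m-1}+C_R\sqrt{\varepsilon_m}\,x_m$. As $\sum_m\sqrt{\varepsilon_m}<\infty$, the sequence $(x_m)$ is bounded, and so $\sum_m\|D_m\|<\infty$. Letting $R\to\infty$ shows that $\sum_mD_m<\infty$ a.e.

If $\lambda\in\bigcup_j\Lambda_j$ and $\kappa(\lambda)<2^{-m}\kappa(1)$, the binary expansion of $\kappa(\lambda)/\kappa(1)$ gives
$$|V^\lambda-V^0|\le\sum_{j>m}D_j.$$
The grid points are dense and $V^\lambda$ is continuous in $\lambda>0$, so this holds for all $\lambda$ with $\kappa(\lambda)<2^{-m}\kappa(1)$. This proves (5.1) for $y\to+\infty$. Replacing $S$ by $-S$ proves it for $y\to-\infty$.

*Step 4: the image.* If $S$ is constant, $K_t$ is a single point. Otherwise write $V^\pm=V^0(\pm S)$, and suppose that $|V^+||V^-|=0$ a.e. Then $g_0(t,V^+)+g_0(t,V^-)=g_0(t,V^++V^-)$. So $\rho^0(S)+\rho^0(-S)$ solves the BSDE with driver $g_0$ and terminal value $0$, and uniqueness gives $V^++V^-=0$. Hence $V^+=V^-=0$, which makes $S$ constant, a contradiction.

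Thus $V^+$ and $V^-$ are both nonzero on a set of positive measure. There, by (5.1), $|\mathcal Z^y_t|\to\infty$ as $|y|\to\infty$. So the image of the curve is closed and equals $K_t$. It is a countable union of rectifiable arcs in $\mathbb R^d$ with $d\ge2$, and is therefore Lebesgue null. ∎
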